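\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\realset}{\mathbb{R}}
\newcommand{\I}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\rnd}[1]{\mathbf{#1}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\anchorexp}{{\tt AnchorExp}}
\newcommand{\peel}{{\tt Peel}}

\begin{document}

\title{Adversarial Low-Rank Bandits Need Structure \\ Only in the Best Column}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low-rank bandit algorithms find the maximum entry of a $K \times L$ matrix at a cost that scales with $K + L$. They assume that the matrix does not change and that all of it has low rank. We show that neither assumption is needed. In each of $n$ steps, an adversary sets an arbitrary matrix, and the agent plays one entry and observes one noisy entry. Suppose only that the column of the best entry is a fixed, bounded, and unknown linear combination of $s$ given columns. We propose a polynomial-time algorithm, $\anchorexp$, whose regret is $\tilde{O}(\sqrt{s (K + L) n})$ when the observed entry may differ from the played one, and $\tilde{O}((s K)^{1/3} n^{2/3} + \sqrt{s L n})$ when it may not. Both rates are minimax optimal whenever they improve on the unstructured rate, and they degrade optimally when the combination is only approximate. Random columns can replace the given ones if the best column belongs to any constant fraction of columns with fixed incoherent factors. The method extends to adversarial tensors with $K^m$ entries, with regret polynomial in $m$.
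\end{abstract}

\section{Introduction}
\label{sec:introduction}

We study how much structure is needed to learn the best entry of a $K \times L$ matrix without paying for all $K L$ entries. Consider a retailer who pairs customer segments (rows) with products (columns). Kveton \emph{et al.}~\cite{kveton17} showed that the cost can scale with $K + L$ when the matrix of click rates is constant, has low rank, and has hott topics. They asked how far the last assumption can be relaxed, and argued that finding the maximum entry is a different problem from completing the matrix. Later work replaced hott topics with incoherence \cite{stojanovic23,jedra24}, but did so by estimating the factors of the whole matrix. Our retailer may be unable to do that. The tastes of the segments can change faster than they can be measured, and many products may fit no factor model.

We propose a model for this situation, an \emph{adversarial low-rank bandit}. The mean rewards at time $t$ form an arbitrary matrix $R_t$. The agent is given $s$ columns, which we call \emph{anchors}. It has to compete with every entry whose column is close to a fixed linear combination of the anchors. The agent knows neither these columns nor their coefficients, and nothing is assumed about the remaining columns. The main special case is $R_t = U_t V\T$, where the column factors $V$ are fixed and unknown and the row factors $U_t$ change arbitrarily. No $R_t$ can be completed in our model, since only one of its entries is ever observed.

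We make three contributions. First, we design a polynomial-time algorithm, $\anchorexp$, and bound its regret on \emph{every} sequence of matrices (Theorem~\ref{thm:upper}). The algorithm estimates no factors. Its key step is a regression whose design matrix consists of the agent's own guesses of the coefficients. Second, we prove lower bounds (Theorem~\ref{thm:lower}). For bounded coefficients, they determine the minimax regret in all of $K$, $L$, $s$, and $n$, up to a logarithmic factor. The hard instances are constant matrices in which every column is spanned by the anchors. So in the worst case, neither the adversary nor the arbitrary columns make the problem harder. Third, we extend the upper bound to tensors with $m$ modes, where again only the best arm needs to be structured (Theorem~\ref{thm:tensor}).

We write $[n] = \{1, \dots, n\}$ and denote the $k$-th standard basis vector by $e_k$. For a matrix $M$ and a list of columns $J$, $M(:, J)$ is the submatrix of these columns and $M(i, J)$ is its $i$-th row. For weights $p$ on a finite set, $p(A) = \sum_{e \in A} p(e)$ and $\ip{p}{g} = \sum_e p(e) g(e)$. Random draws and observations are in boldface, and $\tilde{O}$ hides logarithmic factors.

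\section{Setting}
\label{sec:setting}

An instance is a sequence $R_1, \dots, R_n \in [0, 1]^{K \times L}$, which is fixed in advance. At time $t$, the agent plays an arm $(\rnd{i}_t, \rnd{j}_t)$ and observes $\rnd{r}_t \in [0, 1]$. The mean of $\rnd{r}_t$, given the past and the choices of the agent, is the corresponding entry of $R_t$. We call this the \emph{bandit problem}. The \emph{regret} against arm $(i, j)$ is
\begin{align*}
  \cR(n; i, j) = \sum_{t = 1}^n R_t(i, j) - \E \sum_{t = 1}^n R_t(\rnd{i}_t, \rnd{j}_t)\,,
\end{align*}
and we let $\cR(n) = \max_{i, j} \cR(n; i, j)$.

\subsection{Anchors}
\label{sec:anchors}

The agent is given a list $J \in [L]^s$ of anchors and a radius $B \geq 1$. The \emph{residual} of column $j$ is
\begin{align}
  \zeta(j) = \min_{\|\beta\|_1 \leq B} \ \sum_{t = 1}^n \|R_t(:, j) - R_t(:, J) \beta\|_\infty\,.
  \label{eq:residual}
\end{align}
Our bound against $(i, j)$ depends on the instance only through $\zeta(j)$, which the agent does not know. Some such quantity is unavoidable. A constant matrix with one raised entry has rank $2$, and finding that entry is a problem with $K L$ unrelated arms.

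Low-rank problems have natural anchors. Let $R_t = U_t V\T$ with $V \in \realset^{L \times d}$. Kveton \emph{et al.}~\cite{kveton17} assume that the rows of $V$ lie in the simplex and that the square of every $d \times d$ minor of $V$ is at least $c_{\min} > 0$. Since no minor exceeds $1$ in absolute value, Cramer's rule shows that $\zeta \equiv 0$ for any $d$ distinct anchors and $B = d / \sqrt{c_{\min}}$. Hott topics play no role in this argument. More generally, we say that vectors $(v_j)_{j \in S}$ in $\realset^d$ are \emph{$\mu$-incoherent}, for $\mu \geq 1$, if
\begin{align*}
  \max_{j \in S} \ip{u}{v_j}^2 \leq \frac{\mu d}{|S|} \sum_{j \in S} \ip{u}{v_j}^2
  \quad \text{for all } u \in \realset^d\,.
\end{align*}
This is the usual condition in matrix completion. We show in Lemma~\ref{lem:anchors} that random anchors work under it.

\subsection{Decoupled Problem}
\label{sec:decoupled}

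We also study the \emph{decoupled problem} \cite{avner12}. At time $t$, the agent chooses one arm to play and one arm to observe, and $\rnd{r}_t$ is a noisy value of the latter. In the protocol of \cite{kveton17}, the agent observes a $d \times d$ submatrix and is credited with its best entry. For $d \geq 2$, the submatrix can contain both of our arms. Therefore, our decoupled upper bounds hold in that protocol.

\section{Noise-Free Problem}
\label{sec:noise-free}

This section explains our main idea in terms of the means $R_t$. A \emph{claim} is a triple $(i, j, \beta)$. It recommends arm $(i, j)$ and asserts that $R_t(:, j) = R_t(:, J) \beta$. We would like to run exponential weights over claims with the score $R_t(i, J) \beta$, because this score involves only $s K$ entries. The trouble is that a false claim can have a high score and a low reward.

The standard remedy would be to learn $\beta$ by regressing column $j$ on the anchors. But the regressors $R_t(i, J)$ are hidden and change at every step. Even their covariance cannot be estimated, because it involves products of entries of the same $R_t$.

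We leave the false claims in place and correct the score. For any weights $\phi_{ij} \in \realset^K$, let
\begin{align}
  g_t(i, j, \beta) = R_t(i, J) \beta + \sum_{i' = 1}^K \phi_{ij}(i') \big[R_t(i', j) - R_t(i', J) \beta\big]\,.
  \label{eq:score}
\end{align}
The brackets vanish for a true claim. So \emph{the score of a true claim is its reward, whatever the weights are}. We use this freedom to make the false claims harmless on average.

Let $p$ be the current distribution over claims, $p(i, j)$ be its marginal over arms, and $\beta_{ij}$ be the mean of $\beta$ under $p$ given $(i, j)$. Define vectors in $\realset^{s + 1}$ by
\begin{align}
  z_{ij} = (1, - \beta_{ij})\,, \quad y_{ij} = (R_t(i, j), R_t(i, J))\,.
  \label{eq:vectors}
\end{align}
Suppose that $\Sigma_j = \sum_i p(i, j) z_{ij} z_{ij}\T$ is invertible, and take $\phi_{ij}(i') = p(i', j) \, z_{ij}\T \Sigma_j^{-1} z_{i'j}$. Then
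\begin{align*}
  \sum_{i, i'} p(i, j) \phi_{ij}(i') \ip{z_{ij}}{y_{i'j}} =
  \sum_{i'} p(i', j) \ip{z_{i'j}}{y_{i'j}} =
  \sum_{i'} p(i', j) \big[R_t(i', j) - R_t(i', J) \beta_{i'j}\big]\,.
\end{align*}
Since \eqref{eq:score} is affine in $\beta$, summing over $j$ gives
\begin{align}
  \ip{p}{g_t} = \sum_{i, j} p(i, j) R_t(i, j) \quad \text{for every matrix } R_t\,.
  \label{eq:identity}
\end{align}
So \emph{the average score is the reward of the agent}, even when every claim in the support of $p$ is false. Low regret in scores against a true claim is therefore low regret in rewards. The weights depend only on $p$, so the agent can compute them exactly.

\section{Noisy Problem}
\label{sec:noisy}

The score \eqref{eq:score} is linear in $R_t$, and thus has an unbiased estimate from one observation. However, the weights $\phi_{ij}$ are large when $z_{ij}$ is an outlier in its column. Large weights make the estimate unstable and amplify the residual of a claim that is nearly true. We avoid them by splitting each column into a few groups without outliers, and regressing within the groups.

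\subsection{Algorithm $\anchorexp$}
\label{sec:algorithm}

The groups are formed by $\peel$ (Algorithm~\ref{alg:peel}). It removes outliers one at a time, makes a group of what remains, and starts over on the removed elements. Each removal shrinks the volume of the covariance ellipsoid, and this limits the removed mass. Throughout the matrix case,
\begin{align}
  C = 2 \log(5 B s K L n)\,.
  \label{eq:log}
\end{align}

\begin{algorithm}[t]
  \caption{$\peel$ for computing regression weights.}
  \label{alg:peel}
  \begin{algorithmic}[1]
    \State \textbf{Input:} Finite set $E$, weights $p(e) > 0$, vectors $z(e) \in \realset^D$, threshold $\tau$
    \State $A \gets E$, \ $\kappa(e, f) \gets 0$ for all $e, f \in E$
    \While{$p(A) > \tau$}
      \State $w \gets p(A)$, \ $G \gets A$
      \Comment{Below, $\Sigma_G = w (n D)^{-2} I_D + \sum_{e \in G} p(e) z(e) z(e)\T$}
      \While{some $e \in G$ has $z(e)\T \Sigma_G^{-1} z(e) > 2 D C / w$}
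        \State $G \gets G \setminus \{e\}$
      \EndWhile
      \State $\kappa(e, f) \gets z(e)\T \Sigma_G^{-1} z(f)$ for all $e, f \in G$
      \State $A \gets A \setminus G$
    \EndWhile
    \State \Return $\kappa$
  \end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
  \caption{$\anchorexp$ with exploration rate $\gamma \in (0, 1 / 2]$.}
  \label{alg:main}
  \begin{algorithmic}[1]
    \State $Q \gets s (B^2 K / \gamma + B L)$, \ $\eta \gets (Q n)^{-1/2}$, \ $\tau \gets 8 \eta s C$, \
    $\theta \gets \gamma / (2 \eta B s K)$
    \For{$t = 1, \dots, n$}
      \State $p_t(i, j, b) \propto \exp[\eta \sum_{u < t} \hat{g}_u(i, j, b)]$ for $i \in [K]$, $j \in [L]$,
      $b \in \{\pm B e_1, \dots, \pm B e_s\}$
      \State Compute the marginals $p_t(i, j)$ and the vectors $z_{ij}$ in \eqref{eq:vectors} from $p_t$
      \ForAll{$j \in [L]$} \Comment{Regression}
        \State $\kappa_j \gets \peel([K], \ p_t(\cdot, j), \ z_{\cdot j}, \ \tau)$
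        \State Set $\kappa_j(i, i') \gets 0$ whenever $p_t(i', j) |\kappa_j(i, i')| > \theta$ \label{line:clip}
        \State $\phi_{ij}(i') \gets p_t(i', j) \kappa_j(i, i')$ for all $i, i' \in [K]$
      \EndFor
      \If{a coin with bias $\gamma$ shows heads} \Comment{Anchor observation}
        \State Draw $(\rnd{i}, \rnd{k})$ uniformly from $[K] \times [s]$ and observe arm $(\rnd{i}, J(\rnd{k}))$
        \State $\hat{g}_t(i, j, b) \gets (s K / \gamma) \, b(\rnd{k}) \, (\I{i = \rnd{i}} - \phi_{ij}(\rnd{i})) \, \rnd{r}_t$
        for all claims
      \Else \Comment{On-policy observation}
        \State Draw arm $(\rnd{i}, \rnd{j})$ from $p_t$ and observe it
        \State $\hat{g}_t(i, j, b) \gets (1 - \gamma)^{-1} \, \I{j = \rnd{j}} \, \kappa_j(i, \rnd{i}) \, \rnd{r}_t$
        for all claims
      \EndIf
    \EndFor
  \end{algorithmic}
\end{algorithm}

$\anchorexp$ is presented in Algorithm~\ref{alg:main}. It maintains only the $2 s K L$ claims whose coefficients are vertices of the $\ell_1$ ball. All of them may be false. This does no harm, because the score is affine in $\beta$ and exponential weights compete with mixtures. In the bandit problem, the agent plays the arm that it observes. In the decoupled problem, it plays an arm drawn from $p_t$. Each step takes a number of arithmetic operations that is polynomial in $K$, $L$, and $s$.

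\section{Analysis}
\label{sec:analysis}

We prove the upper bound in Section~\ref{sec:upper} and state the lemmas behind it in Section~\ref{sec:lemmas}. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:discussion} compares the two.

\subsection{Upper Bound}
\label{sec:upper}

\begin{theorem}
\label{thm:upper}
Let $R_1, \dots, R_n \in [0, 1]^{K \times L}$ be arbitrary and let $(i, j)$ be any arm. In the decoupled problem, $\anchorexp$ with $\gamma = 1 / 2$ satisfies
\begin{align*}
  \cR(n; i, j) \leq 30 \, C \sqrt{s (B^2 K + B L) n} + 3 \sqrt{s C} \, \zeta(j)\,.
\end{align*}
In the bandit problem, $\anchorexp$ with $\gamma = \min \{1 / 2, (B^2 s K / n)^{1/3}\}$ satisfies
\begin{align*}
  \cR(n; i, j) \leq 22 \, C \left[(B^2 s K)^{1/3} n^{2/3} + \sqrt{B s L n}\right] + 3 \sqrt{s C} \, \zeta(j)\,.
\end{align*}
Here $\zeta(j)$ is defined in \eqref{eq:residual} and $C$ is defined in \eqref{eq:log}.
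\end{theorem}
\begin{proof}
Let $\bar{r}_t = \sum_{i', j'} p_t(i', j') R_t(i', j')$. We show that for any $\gamma \in (0, 1 / 2]$,
\begin{align}
  \sum_{t = 1}^n (R_t(i, j) - \E \bar{r}_t) \leq 21 \, C \sqrt{Q n} + 3 \sqrt{s C} \, \zeta(j)\,.
  \label{eq:master}
\end{align}
This is trivial when $n < 4 Q$, so let $n \geq 4 Q$. Exponential weights over $N$ experts with $\eta |\hat{g}_t| \leq 1$ satisfy
\begin{align}
  \sum_{t = 1}^n \ip{q}{\hat{g}_t} \leq
  \frac{\log N}{\eta} + \sum_{t = 1}^n \left(\ip{p_t}{\hat{g}_t} + \eta \ip{p_t}{\hat{g}_t^2}\right)
  \label{eq:hedge}
\end{align}
for every distribution $q$. This is the standard consequence of $e^x \leq 1 + x + x^2$ for $x \leq 1$ \cite{auer02}. It applies by Lemma~\ref{lem:estimator}(a), and $\log N = \log(2 s K L) \leq C / 2$.

Let $\beta$ attain the minimum in \eqref{eq:residual}, and let $q$ be a distribution over the claims $(i, j, b)$ under which $b$ has mean $\beta$. Take expectations in \eqref{eq:hedge}. By Lemma~\ref{lem:estimator}(a) and (b), the left side becomes
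\begin{align*}
  \E \sum_{t = 1}^n g_t(i, j, \beta) \geq \sum_{t = 1}^n R_t(i, j) - 3 \sqrt{s C} \, \zeta(j)\,.
\end{align*}
By Lemma~\ref{lem:estimator}(c), the right side is at most $C / (2 \eta) + \sum_t \E \bar{r}_t + 20 \eta C Q n + 2$. Since $\eta = (Q n)^{-1/2}$ and $C \sqrt{Q n} \geq 4$, we get \eqref{eq:master}.

In the decoupled problem, the expected reward at time $t$ is $\E \bar{r}_t$, and the first claim follows from $21 \sqrt{2} \leq 30$. In the bandit problem, it is at least $\E \bar{r}_t - \gamma$. If $\gamma = (B^2 s K / n)^{1/3}$, then
\begin{align*}
  \gamma n = \sqrt{B^2 s K n / \gamma} = (B^2 s K)^{1/3} n^{2/3}\,,
\end{align*}
and the second claim follows. Otherwise, the claimed bound exceeds $n$.
\end{proof}

The agent does not need to be given anchors when a part of the matrix has low rank.

\begin{corollary}
\label{cor:low rank}
Suppose that an unknown set $S$ of at least $\alpha L$ columns contains the best arm, and that $R_t(:, S) = U_t V\T$ for all $t$. Let the rows of $V \in \realset^{|S| \times d}$ be $\mu$-incoherent. The matrices $U_t$ and the columns outside $S$ are arbitrary. Given $d$, $\mu$, and $\alpha$, $\anchorexp$ with random anchors achieves
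\begin{align*}
  \cR(n) = \tilde{O}\left(\mu d \sqrt{(K + L) n / \alpha}\right) \quad \text{and} \quad
  \cR(n) = \tilde{O}\left((\mu^2 d^2 K / \alpha)^{1/3} n^{2/3} + (\mu d)^{3/4} \sqrt{L n / \alpha}\right)
\end{align*}
in the decoupled and bandit problems, respectively.
\end{corollary}
\begin{proof}
Choose $J$ and $B$ as in Lemma~\ref{lem:anchors} with $\delta = 1 / n$. With probability at least $1 - 1 / n$, we have $\zeta(j) = 0$ for all $j \in S$ and apply Theorem~\ref{thm:upper}. The remaining event adds at most $1$ to the regret.
\end{proof}

\subsection{Key Lemmas}
\label{sec:lemmas}

\begin{lemma}
\label{lem:peel}
Let $p(E) \leq 1$, $D \geq 2$, $\|z(e)\|_1 \leq 2 B$ for all $e$, $\tau \geq 1 / n$, and $C \geq \log(1 + (2 B D n)^2)$. Then $\peel$ terminates and its output has the following properties.
\begin{enumerate}
  \item[(a)] For every $y: E \to [0, 1]^D$,
  \begin{align*}
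    \bigg|\sum_{e, f} p(e) p(f) \kappa(e, f) \ip{z(e)}{y(f)} - \sum_f p(f) \ip{z(f)}{y(f)}\bigg| \leq
    2 B \tau + \frac{2 p(E)}{n}\,.
  \end{align*}
  \item[(b)] For every $e$, $\sum_f p(f) |\kappa(e, f)| \leq \sqrt{2 D C}$ and $\max_f |\kappa(e, f)| \leq 2 D C / \tau$.
  \item[(c)] $\sum_{e, f} p(e) p(f) \kappa(e, f)^2 \leq D C$.
  \item[(d)] $\sum_{e, f} p(e) p(f)^2 \kappa(e, f)^2 \leq p(E)$.
\end{enumerate}
\end{lemma}

The proof, in Appendix~\ref{app:peel}, tracks $\det \Sigma_G$ to show that each group keeps half of the remaining mass. Part (a) is the grouped form of \eqref{eq:identity}. Part (d) has no factor of $D$, and this is why the anchor entries cost only $s K$ in our bounds.

\begin{lemma}
\label{lem:estimator}
Let $n \geq 4 Q$. Let $\E_t$ be the expectation given the history before time $t$, and let $g_t$ be the score \eqref{eq:score} with the weights of $\anchorexp$ at time $t$. Then the following hold.
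\begin{enumerate}
  \item[(a)] $\eta |\hat{g}_t| \leq 1$ and $\E_t \hat{g}_t = g_t$.
  \item[(b)] $g_t(i, j, \beta) \geq R_t(i, j) - 3 \sqrt{s C} \, \|R_t(:, j) - R_t(:, J) \beta\|_\infty$ for all $i$, $j$, and $\beta$.
  \item[(c)] $\ip{p_t}{g_t} + \eta \, \E_t \ip{p_t}{\hat{g}_t^2} \leq \bar{r}_t + 20 \eta C Q + 2 / n$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:estimator}. The main point is that setting weights to zero never biases a true claim. It only perturbs \eqref{eq:identity}, by an amount of the order of $\eta C Q$.

\begin{lemma}
\label{lem:anchors}
Let $S \subseteq [L]$ satisfy $|S| \geq \alpha L$, and let $(v_j)_{j \in S}$ be $\mu$-incoherent in $\realset^d$. Draw $s = \lceil 8 \mu d \alpha^{-1} \log(2 d / \delta) \rceil$ anchors independently and uniformly from $[L]$. With probability at least $1 - \delta$, every $v_j$ is a linear combination of the vectors of at most $d$ anchors in $S$, with coefficients of $\ell_1$ norm at most $B = 2 \sqrt{\mu d}$.
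\end{lemma}

This is a standard use of the matrix Chernoff bound, and we prove it in Appendix~\ref{app:anchors}.

\subsection{Lower Bounds}
\label{sec:lower}

Let $\rho(s, B) = \sqrt{s (B^2 K + L) n}$ in the decoupled problem, and $\rho(s, B) = (B^2 s K)^{1/3} n^{2/3} + \sqrt{s L n}$ in the bandit problem. We call an instance \emph{constant} if $R_1 = \dots = R_n$.

\begin{theorem}
\label{thm:lower}
There is a universal $c > 0$ such that the following holds in both problems. Let $K \geq 2$, $2 \leq s \leq L / 2$, $B \geq 3$, and $J = (1, \dots, s)$. Then for every agent:
\begin{enumerate}
  \item[(a)] $\cR(n) \geq c \min \{n, \sqrt{K L n}, \rho(s, B)\}$ on some constant instance with $\zeta \equiv 0$.
  \item[(b)] $\cR(n) \geq c \min \{n, \sqrt{K L n}, \rho(1, 1)\}$ on some constant instance $U V\T$ with $d = 2$ and $2$-incoherent $V$.
  \item[(c)] If $n \geq K L$, then $\cR(n) \geq c \sqrt{K L n}$ on some constant instance with $\max_j \zeta(j) \leq \sqrt{K L n \log(K) / s}$.
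  \item[(d)] If $L$ is even, then $\cR(n) \geq c \min \{n, \sqrt{K L n}\}$ on some instance $R_t = U_t V_t\T$ with $d = 2$, where every $V_t$ is $1$-incoherent and every row of $U_t$ and $V_t$ is $e_1$ or $e_2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The rate $n^{2/3}$ arises because the anchors reveal the best row but have low rewards.

\subsection{Discussion}
\label{sec:discussion}

Exp3 \cite{auer02} ignores the structure and has regret $\tilde{O}(\sqrt{K L n})$. So for any constant $B \geq 3$ and $2 \leq s \leq L / 2$, the minimax regret over all instances whose best column has zero residual is
\begin{align*}
  \min \left\{n, \ \sqrt{K L n}, \ \rho(s, 1)\right\}\,,
\end{align*}
up to a factor of $O(C)$. The dependence on $B$ is also tight when $L \leq B K$. By Theorem~\ref{thm:lower}(b), Corollary~\ref{cor:low rank} is tight in the same sense for constant $d \geq 2$, $\mu \geq 2$, and $\alpha$. For instance, with $\alpha = 0.01$, an adversary who controls all row factors and $99\%$ of the columns changes the minimax rate by at most logarithmic factors.

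The other two parts mark the limits of our model. By (c), in any bound whose leading term is $o(\sqrt{K L n})$, the residual must be multiplied by $\Omega(\sqrt{s / \log K})$. So our factor $\sqrt{s C}$ is nearly optimal. By (d), low rank is of no use when both sides of the factorization change freely, even if every matrix has hott topics.

We stress that the difficulty in Theorem~\ref{thm:upper} comes from the adversary. On a constant instance, the agent can first estimate the anchors and then treat each column as a misspecified linear bandit \cite{lattimore20misspecified}. In our setting, there is no fixed feature vector to estimate.

\section{Tensors}
\label{sec:tensors}

Now let an arm be a sequence $x \in [K]^m$ with $m \geq 2$, and let $R_t: [K]^m \to [0, 1]$ be arbitrary. Cutting the sequence after position $l$ turns $R_t$ into a matrix whose rows are prefixes and whose columns are suffixes. For each $l \in [m - 1]$, the agent is given a list $J_l$ of $s$ anchor suffixes from $[K]^{m - l}$. For a sparsity level $d \leq s$, the residual of arm $x$ is
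\begin{align}
  \zeta(x) = \min_{\beta_1, \dots, \beta_{m - 1}} \ \sum_{t = 1}^n \ \max_{l \in [m - 1]} \ \max_{u \in [K]^l}
  \big|R_t(u, x_{l + 1 : m}) - R_t(u, J_l) \beta_l\big|\,,
  \label{eq:tensor residual}
\end{align}
where each $\beta_l$ has at most $d$ non-zero entries and $\|\beta_l\|_1 \leq B$. Only the suffixes of $x$ itself have to be represented.

\begin{theorem}
\label{thm:tensor}
Let $C = 2 \log(5 B s K n)$ and $W = B^2 s^2 m^3 d K$. There is an algorithm such that for every sequence of tensors and every arm $x$,
\begin{align*}
  \cR(n; x) \leq 4 m \sqrt{s C} \, \zeta(x) +
  \begin{cases}
    26 \, C \sqrt{W n} & \text{in the decoupled problem,} \\
    27 \, C \, W^{1/3} n^{2/3} & \text{in the bandit problem.}
  \end{cases}
\end{align*}
Each step takes $m K (2 B s n)^{O(d)}$ arithmetic operations.
\end{theorem}

The algorithm and the proof are in Appendix~\ref{app:tensor}. We write the reward as a telescoping sum over the cuts and correct each term as in \eqref{eq:score}. The errors of the terms add up, so the bound is polynomial in $m$.

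As an example, let $R_t(x) = u_t(x_1)\T A_2(x_2) \cdots A_m(x_m)$, where the unknown $A_l(a)$ are $d \times d$ matrices for $l < m$ and vectors for $l = m$. This models a user who reads a list of $m$ items, whose initial state is adversarial, and whose hidden state evolves linearly. Suppose that for each $l$, the vectors $A_{l + 1}(x_{l + 1}) \cdots A_m(x_m)$ are $\mu$-incoherent. By Lemma~\ref{lem:anchors} with $\alpha = 1$ and $\delta = 1 / (m n)$, random anchors give $\zeta \equiv 0$ with probability at least $1 - 1 / n$, and $W = \tilde{O}(m^3 \mu^3 d^4 K)$. The regret against all $K^m$ arms is then $\tilde{O}(\sqrt{W n})$ or $\tilde{O}(W^{1/3} n^{2/3})$. By Theorem~\ref{thm:lower}(b), applied to the first two modes, the dependence on $K$ and $n$ is optimal in the decoupled problem for $n \geq K$, and in the bandit problem for $K \leq n \leq K^4$.

The running time is polynomial for constant $d$. It cannot be made polynomial in $d$ unless $\mathrm{NP} \subseteq \mathrm{BPP}$. To see this, let $R_t(x)$ be the fraction of edges of a graph that are cut by $x \in \{\pm 1\}^m$. For each prefix, this is a linear combination of the constant, the coordinates of the suffix, and the normalized sum of $x_a x_b$ over the edges within the suffix. These functions are orthonormal and their squares sum to at most $m^2$. So Lemma~\ref{lem:anchors} applies with $d = m + 1$ and $\mu = m$, and an agent with the above regret plays a maximum cut within polynomially many steps, with probability at least $2 / 3$.

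\section{Related Work}
\label{sec:related}

Our starting point is the paper of Kveton \emph{et al.}~\cite{kveton17}, which extends rank-$1$ bandits \cite{katariya17} to hott topics matrices. Their noise-free algorithm already compares all rows on a few fixed columns, as does adaptive matrix completion \cite{krishnamurthy13}. Their noisy algorithm enumerates $d$-subsets and has a gap-dependent bound. For constant, incoherent, and well-conditioned matrices, Stojanovic \emph{et al.}~\cite{stojanovic23} proved a gap-dependent bound and noted that explore-then-commit has regret of order $(K + L)^{1/3} n^{2/3}$. Corollary~\ref{cor:low rank} attains that rate without stationarity, conditioning, incoherence of the rows, or global low rank. Jedra \emph{et al.}~\cite{jedra24} obtained $\tilde{O}((K + L)^{3/4} \sqrt{n})$ regret under assumptions like those of \cite{stojanovic23}. Their bound is better for long horizons, and Theorem~\ref{thm:lower}(b) shows that it is not attainable in our class.

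For constant tensors of constant Tucker rank, Zhou \emph{et al.}~\cite{zhou20} proved $\tilde{O}(K^{m / 2} + K^{(m - 1) / 2} \sqrt{n})$ and $\tilde{O}(K^{m / 2} + K^{(m + 1) / 3} n^{2/3})$ regret bounds. Wen \emph{et al.}~\cite{wen26} studied simple regret through tensor completion. Our anchor suffixes play the role of the index sets in tensor-train cross approximation \cite{oseledets10}, and of the core tests in predictive state representations. Polynomial sample complexity is known for the latter when the environment is fixed and all of it follows a stable model \cite{chen23}.

Adversarial low-rank structure was studied with full information by Hazan \emph{et al.}~\cite{hazan16}, and in bandit PCA \cite{kotlowski19,blanchard26}, where the agent may play any unit vector. We are not aware of an earlier adversarial bound below $\sqrt{K L n}$ for the entries of a low-rank matrix with unknown factors. The closest general result is that of Liu \emph{et al.}~\cite{liu25}, on environments that are partly fixed and partly adversarial. With one hypothesis per value of $V$, their estimation term is of order $L d$ and their decision term is at least of order $K$, which gives no improvement. Their framework also allows coarser hypotheses, such as our claims, and they use this to analyze linear $Q^\ast / V^\ast$ models \cite{du21}, where a similar telescoping sum appears. Their algorithm solves a saddle-point problem over distributions of models at each step.

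Several of our tools are borrowed. The score \eqref{eq:score} has the form of a doubly robust estimator \cite{robins94}. Its weights are those of the linear bandit estimator of Dani \emph{et al.}~\cite{dani07}, with guessed coefficients in place of known features. The inner loop of $\peel$ is a regularized form of the outlier removal of Dunagan and Vempala \cite{dunagan04}. Theorem~\ref{thm:lower}(c) adapts the construction with nearly orthogonal vectors in \cite{du20,lattimore20misspecified}.

\section{Conclusions}
\label{sec:conclusions}

We show that the best entry of a changing matrix can be learned at a cost that scales with $K + L$ as soon as its own column is a fixed combination of a few anchors. The resulting rates are minimax optimal and are attained in polynomial time. This gives a strong form of the view in \cite{kveton17} that maximization is different from completion, because our matrices may have full rank and none of them can be recovered.

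Some questions remain. Our algorithms need to know the radius $B$, and the column term in Theorem~\ref{thm:upper} exceeds our lower bound by a factor of $\sqrt{B}$. We have not shown that the powers of $\mu$ and $d$ in Corollary~\ref{cor:low rank} are optimal, or those of $m$ and $s$ in Theorem~\ref{thm:tensor}. Finally, Theorem~\ref{thm:lower}(d) rules out column factors that change freely, but we do not know the minimax regret when they change only a few times.

\appendix

\section{Proof of Lemma~\ref{lem:peel}}
\label{app:peel}

Fix one pass of the outer loop, with mass $w$, and let $\lambda = w (n D)^{-2}$. By the matrix determinant lemma, removing $e$ from $G$ multiplies $\det \Sigma_G$ by
\begin{align*}
  1 - p(e) z(e)\T \Sigma_G^{-1} z(e) \leq \exp[- 2 D C p(e) / w]\,.
\end{align*}
The eigenvalues of $\Sigma_G$ always lie in $[\lambda, \lambda + 4 B^2 w] \subseteq [\lambda, \lambda e^C]$. So $\log \det \Sigma_G$ decreases by at most $D C$ in total, and the removed mass is at most $w / 2$. It follows that $p(A)$ at least halves in each pass. Hence the masses $w$ sum to at most $2 p(E)$. Since $\tau \geq 1 / n$, the number of groups is at most $1 + \log_2 n \leq 2 \log(4 n) \leq C$.

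Now let $G$ be the final group of a pass. Write $\Sigma = \Sigma_G$ and $\ell(e) = z(e)\T \Sigma^{-1} z(e)$. For all $e \in G$,
\begin{align}
  \ell(e) \leq \frac{2 D C}{w}\,, \quad
  p(e) \ell(e) \leq 1\,, \quad
  \sum_{f \in G} p(f) \ell(f) \leq D\,, \quad
  \sum_{f \in G} p(f) \kappa(e, f)^2 \leq \ell(e)\,.
  \label{eq:leverage}
\end{align}
The first inequality is the stopping rule. The others follow from $\sum_{f \in G} p(f) z(f) z(f)\T = \Sigma - \lambda I_D \preceq \Sigma$. Note that $\kappa$ is symmetric and vanishes unless both arguments are in the same group.

For (a), let $f \in G$. Then
\begin{align*}
  \sum_e p(e) \kappa(e, f) z(e) = (\Sigma - \lambda I_D) \Sigma^{-1} z(f) = z(f) - \lambda \Sigma^{-1} z(f)\,.
\end{align*}
We have $\|\lambda \Sigma^{-1} z(f)\|_2^2 \leq \lambda \ell(f)$ and $\|y(f)\|_2^2 \leq D$. By the Cauchy-Schwarz inequality, the group contributes at most
\begin{align*}
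  \sum_{f \in G} p(f) \sqrt{D \lambda \ell(f)} \leq \sqrt{D \lambda} \sqrt{w D} = w / n
\end{align*}
to the difference in (a). The elements in no group have mass at most $\tau$, and contribute at most $2 B \tau$ because $|\ip{z(f)}{y(f)}| \leq 2 B$. Summing these contributions proves (a).

For (b), the Cauchy-Schwarz inequality and \eqref{eq:leverage} give
\begin{align*}
  \sum_f p(f) |\kappa(e, f)| \leq \sqrt{w \ell(e)} \leq \sqrt{2 D C}\,, \quad
  |\kappa(e, f)| \leq \sqrt{\ell(e) \ell(f)} \leq 2 D C / \tau\,.
\end{align*}
For (c), each of the at most $C$ groups contributes at most $\sum_{e \in G} p(e) \ell(e) \leq D$. For (d), each group contributes at most $\sum_{f \in G} p(f)^2 \ell(f) \leq p(G)$. \qed

\section{Proof of Lemma~\ref{lem:estimator}}
\label{app:estimator}

We write $p = p_t$. Since $n \geq 4 Q$, we have $\tau \geq \eta \geq 1 / n$ and $\theta \geq 1 / (2 \eta Q) \geq 1$. Moreover, $\|z_{ij}\|_1 \leq 1 + B \leq 2 B$ and $D = s + 1 \leq 2 s$. So Lemma~\ref{lem:peel} applies to each column. Its parts (b), (c), and (d) remain true after line~\ref{line:clip} of $\anchorexp$, which only replaces entries by zero. In particular, summing (d) over the columns gives
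\begin{align}
  \sum_{i, j} p(i, j) \|\phi_{ij}\|_2^2 \leq 1\,,
  \label{eq:weights}
\end{align}
both for the final weights and for those before line~\ref{line:clip}.

(a) After an anchor observation, $|\hat{g}_t| \leq (s K / \gamma) B (1 + \theta) \leq 2 \theta B s K / \gamma = 1 / \eta$. After an on-policy observation, $|\hat{g}_t| \leq 2 \cdot 4 s C / \tau = 1 / \eta$ by Lemma~\ref{lem:peel}(b). The two kinds of observations contribute
\begin{align*}
  R_t(i, J) b - \sum_{i'} \phi_{ij}(i') R_t(i', J) b \quad \text{and} \quad \sum_{i'} \phi_{ij}(i') R_t(i', j)
\end{align*}
to $\E_t \hat{g}_t(i, j, b)$, respectively. Their sum is $g_t(i, j, b)$.

(b) Let $\xi = R_t(:, j) - R_t(:, J) \beta$. Then $g_t(i, j, \beta) = R_t(i, j) - \xi(i) + \ip{\phi_{ij}}{\xi}$. By Lemma~\ref{lem:peel}(b), $1 + \|\phi_{ij}\|_1 \leq 1 + 2 \sqrt{s C} \leq 3 \sqrt{s C}$.

(c) Since the score is affine in its last argument,
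\begin{align*}
  \ip{p}{g_t} = \sum_{i, j} p(i, j) R_t(i, J) \beta_{ij} + \sum_j \sum_{i, i'} p(i, j) \phi_{ij}(i') \ip{z_{ij}}{y_{i'j}}\,.
\end{align*}
Without line~\ref{line:clip}, this would differ from $\bar{r}_t$ by at most $2 B \tau L + 2 / n$, by Lemma~\ref{lem:peel}(a) in each column. A weight $\phi$ that is removed in line~\ref{line:clip} satisfies $|\phi| \leq \phi^2 / \theta$. So by \eqref{eq:weights} and $|\ip{z_{ij}}{y_{i'j}}| \leq 2 B$, that line changes the sum by at most $2 B / \theta$. Therefore,
\begin{align*}
  \ip{p}{g_t} \leq \bar{r}_t + 16 \eta C B s L + 4 \eta B^2 s K / \gamma + 2 / n\,.
\end{align*}
It remains to bound $\E_t \ip{p}{\hat{g}_t^2}$. Since $\|b\|_2 = B$, anchor observations contribute at most
\begin{align*}
  \frac{B^2 s K}{\gamma} \sum_{i, j} p(i, j) \|e_i - \phi_{ij}\|_2^2 \leq \frac{4 B^2 s K}{\gamma}\,,
\end{align*}
by \eqref{eq:weights}. By Lemma~\ref{lem:peel}(c), on-policy observations contribute at most
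\begin{align*}
  \frac{1}{1 - \gamma} \sum_j \sum_{i, i'} p(i, j) p(i', j) \kappa_j(i, i')^2 \leq 4 C s L\,.
\end{align*}
The claim follows from $20 C B s L + 8 B^2 s K / \gamma \leq 20 C Q$. \qed

\section{Proof of Lemma~\ref{lem:anchors}}
\label{app:anchors}

Restrict to the span of the vectors and change the basis so that $|S|^{-1} \sum_{j \in S} v_j v_j\T$ is the identity. Incoherence then says that $\|v_j\|_2^2 \leq \mu d$. Set $v_j = 0$ for $j \notin S$, and let $a = s |S| / L \geq \alpha s$.

The matrix $H = \sum_{k = 1}^s v_{J(k)} v_{J(k)}\T$ is a sum of independent positive semi-definite matrices of norm at most $\mu d$, and its mean is $a$ times the identity. For such sums, the matrix Chernoff bound \cite{tropp12} states that $\lambda_{\min}(H) \leq a / 2$ with probability at most $d \exp[- a / (8 \mu d)]$. By the scalar Chernoff bound, more than $2 a$ anchors fall in $S$ with probability at most $\exp[- a / 3]$. Each probability is at most $\delta / 2$.

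Suppose that neither event happens, and fix $j \in S$. The coefficients $\beta(k) = v_{J(k)}\T H^{-1} v_j$ represent $v_j$, vanish on the anchors outside $S$, and satisfy $\|\beta\|_2^2 = v_j\T H^{-1} v_j \leq 2 \mu d / a$. Hence $\|\beta\|_1^2 \leq 2 a \|\beta\|_2^2 \leq 4 \mu d$. Finally, minimizing $\|\beta\|_1$ over all representations of $v_j$ by the anchors in $S$ is a linear program with at most $d$ equality constraints. A basic optimal solution has at most $d$ non-zero entries. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

All parts use one change-of-measure argument, with Bernoulli observations.

\begin{lemma}
\label{lem:testing}
Let $N \geq 2$ and $M \in (0, \infty]$. Let
\begin{align*}
  \eps = \tfrac{1}{16} \min \{1, (N / n)^{1/2}, (M / n)^\nu\}\,,
\end{align*}
where $\nu = 1 / 2$ in the decoupled problem and $\nu = 1 / 3$ in the bandit problem. Let $R^0$ be a matrix and $\rnd{R}$ be a random matrix, both with entries in $[1 / 8, 3 / 4]$. Let $X$ be a set of arms whose gaps in $R^0$ are at least $1 / 8$. Suppose that for every arm $x$:
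\begin{enumerate}
  \item[(i)] the gap of $x$ in $\rnd{R}$ is below $\eps$ with probability at most $1 / N$;
  \item[(ii)] $\E (\rnd{R}(x) - R^0(x))^2$ is at most $\eps^2 / M$ if $x \in X$, and at most $\eps^2 / N$ otherwise.
\end{enumerate}
Then every agent has regret at least $\eps n / 4$, either on the constant instance $R^0$ or on average over the constant instances $\rnd{R}$. If $X$ is empty, the latter holds.
\end{lemma}
\begin{proof}
Let $n_X$ be the expected number of observations of $X$ under $R^0$. In the decoupled problem, $n_X \leq n$. In the bandit problem, either the regret on $R^0$ is at least $\eps n / 4$ or $n_X \leq 2 \eps n$. So we may assume that $\eps^2 n_X / M \leq 1 / 256$, which always holds if $X$ is empty.

The KL divergence between Bernoulli distributions with means $a$ and $b \in [1 / 8, 3 / 4]$ is at most $(a - b)^2 / (b (1 - b)) \leq 10 (a - b)^2$. By the chain rule, the divergence between the laws of the history under $R^0$ and $\rnd{R}$ is on average at most $10 \eps^2 (n / N + n_X / M) \leq 1 / 8$. By Pinsker's and Jensen's inequalities, their total variation distance is on average at most $1 / 4$.

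Consider the number of plays of arms whose gap in $\rnd{R}$ is below $\eps$. When the agent interacts with $R^0$, its mean is at most $n / N \leq n / 2$ by (i). So when the agent interacts with $\rnd{R}$, its mean is at most $3 n / 4$. Every other play costs at least $\eps$.
\end{proof}

In each construction below, the starred indices are independent and uniform, and $R^0$ is obtained by setting $\eps = 0$. Unless stated otherwise, $X$ is empty and $M = \infty$. In (a) and (c), $a_k$ denotes the $k$-th anchor column and $j^\ast > s$. In these two parts, all entries outside the anchors are $1 / 2$, except that $\rnd{R}(i^\ast, j^\ast) = 1 / 2 + \eps$. We take $a_1 \equiv 1 / 4$, so that every column other than $j^\ast$ has zero residual.

\paragraph{Part (a).} We use two constructions. In the first, $i^\ast \in [K]$ and $k^\ast \in \{2, \dots, s\}$. All anchor entries are $1 / 4$, except that $a_{k^\ast}(i^\ast) = 1 / 4 + 2 \eps / B$. Column $j^\ast$ equals $(2 - B / 2) a_1 + (B / 2) a_{k^\ast}$, and these coefficients have norm $\max \{2, B - 2\} \leq B$. Lemma~\ref{lem:testing} applies with $X = [K] \times [s]$, $N = K (L - s) \geq K L / 2$, and $M = B^2 s K / 8$.

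In the second, $s' = \min \{s - 1, K\}$ and $i^\ast \in [s']$. Let $a_{k + 1}(i) = 1 / 4 + \I{i = k} / 8$ for $k \in [s - 1]$. Column $j^\ast$ equals $(2 - 8 \eps) a_1 + 8 \eps a_{i^\ast + 1}$, and these coefficients have norm $2$. The lemma applies with $N = s' (L - s) \geq \min \{s, K\} L / 4$.

Up to constants, the two bounds are $\min \{n, \sqrt{K L n}, n (B^2 s K / n)^\nu\}$ and $\min \{n, \sqrt{K L n}, \sqrt{s L n}\}$. The larger of them gives the claim.

\paragraph{Part (b).} Let $v = (1 / 4, 1)$, $v' = (1 / 2, 0)$, and $j^\ast > \lfloor L / 2 \rfloor$. The first $\lfloor L / 2 \rfloor$ rows of $V$ are $v$, row $j^\ast$ is $v + v' / 2$, and the other rows are $v'$. Row $i$ of $U$ is $(1, \eps \I{i = i^\ast})$. Since $L \geq 4$, the fractions of rows equal to $v$ and $v'$ are at least $2 / 5$ and $1 / 4$. So in the basis $(v, v')$, the second moment matrix of the rows dominates $\mathrm{diag}(2 / 5, 1 / 4)$, and incoherence holds with $\mu d = \max \{5 / 2, 4, 5 / 2 + 1\} = 4$. The same $V$ serves for $R^0$. The lemma applies with $X = [K] \times [\lfloor L / 2 \rfloor]$, $N = K \lceil L / 2 \rceil$, and $M = K$.

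For the term $\sqrt{L n}$, let $\rnd{R}(i, j) = 1 / 2 + \eps \I{j = j^\ast}$. Its column factors $(1 / 2 + \eps \I{j = j^\ast}, 0)$ are $2$-incoherent, and the lemma applies with $N = L$.

\paragraph{Part (c).} By Hoeffding's inequality and the union bound, there are $w_1, \dots, w_K \in \{\pm 1\}^{s - 1}$ such that $|\ip{w_i}{w_{i'}}| \leq 2 \sqrt{(s - 1) \log K}$ for all $i \neq i'$. Let $a_{k + 1}(i) = 1 / 4 + w_i(k) / 8$ and $i^\ast \in [K]$. The lemma applies with $N = K (L - s)$ and gives regret at least $\sqrt{N n} / 64$. The combination
\begin{align*}
  2 a_1 + \frac{8 \eps}{s - 1} \sum_{k = 1}^{s - 1} w_{i^\ast}(k) (a_{k + 1} - a_1)
\end{align*}
has coefficients of norm at most $2 + 16 \eps \leq 3$, and its $i$-th entry is $1 / 2 + \eps \ip{w_i}{w_{i^\ast}} / (s - 1)$. Therefore, $\zeta(j^\ast) \leq 2 \eps n \sqrt{\log(K) / (s - 1)} \leq \sqrt{K L n \log(K) / s}$.

\paragraph{Part (d).} Draw $(i^\ast, j^\ast) \in [K] \times [L]$ once. Independently at each time $t$, assign $e_1$ to a uniformly random half of the rows of $V_t$ and $e_2$ to the other half. Then $V_t$ is $1$-incoherent. Draw the rows of $U_t$ independently and uniformly from $\{e_1, e_2\}$. Then, with probability $2 \eps$, overwrite row $i^\ast$ of $U_t$ with row $j^\ast$ of $V_t$.

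Let $\rnd{R}$ be the mean of $U_t V_t\T$ given $(i^\ast, j^\ast)$. It is $1 / 2 + \eps$ at $(i^\ast, j^\ast)$, $1 / 2 - \eps / (L - 1)$ in the rest of row $i^\ast$, and $1 / 2$ elsewhere. So the lemma applies with $N = K L / 2$. The agent observes only one entry of each $R_t$, and hence its history has the same law as on the constant instance $\rnd{R}$. Its expected regret against $(i^\ast, j^\ast)$ is also the same. Therefore, some realization of $R_1, \dots, R_n$ has regret at least $\eps n / 4$. \qed

\section{Proof of Theorem~\ref{thm:tensor}}
\label{app:tensor}

Let $\gamma \in (0, 1]$ and define
\begin{align*}
  Q = m^2 s^2 B^2 K / \gamma\,, \quad \eta = \sqrt{m d / (Q n)}\,, \quad \tau = 8 \eta m s^2 B C / \gamma\,.
\end{align*}
Note that $m d Q = W / \gamma$. We take $\gamma = 1$ in the decoupled problem and $\gamma = (W / n)^{1/3}$ in the bandit problem. The theorem is trivial if $n < W$, so let $n \geq W$. Then $\gamma \leq 1$ and $n \geq m d Q$ in both problems, which implies $\eta Q \leq 1$ and $\tau \geq \eta \geq 1 / n$.

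\paragraph{Claims.} Let $\cB$ be the set of vectors in $(n^{-1} \mathbb{Z})^s$ with at most $d$ non-zero entries and $\ell_1$ norm at most $B$. Then $|\cB| \leq (3 B s n)^d$. A claim is $h = (x, \beta_1, \dots, \beta_{m - 1}) \in [K]^m \times \cB^{m - 1}$, and the logarithm of the number of claims is at most $m d C / 2$. Let $J_m$ consist of $s$ copies of the empty suffix, and let $\beta_m = e_1$. For $l = 2, \dots, m$, define vectors in $\realset^{2 s}$ by
\begin{align*}
  z_l(h) = (\beta_l, - \beta_{l - 1})\,, \quad
  y_l(h) = (R_t(x_{1 : l}, J_l), R_t(x_{1 : l - 1}, J_{l - 1}))\,.
\end{align*}
For every claim, true or false, the following sum telescopes:
\begin{align}
  R_t(x) = R_t(x_1, J_1) \beta_1 + \sum_{l = 2}^m \ip{z_l(h)}{y_l(h)}\,.
  \label{eq:telescope}
\end{align}

\paragraph{Algorithm.} At time $t$, let $p(h) \propto \exp[\eta \sum_{u < t} \hat{g}_u(h)]$. We call $(\beta_{l - 1}, x_l, \beta_l)$ the \emph{$l$-th link} of $h$. It determines $z_l(h)$. For each $l \geq 2$ and $a \in [K]$, run $\peel$ on the $l$-th links with $x_l = a$, using their marginal probabilities under $p$, the vectors $z_l$, and threshold $\tau$. Lemma~\ref{lem:peel} applies with $D = 2 s$. For claims $h$ and $h'$ with arms $x$ and $x'$, let $\kappa_l(h, h')$ be the output on their $l$-th links if $x_l = x'_l$, and zero otherwise.

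With probability $1 - \gamma$, set $\hat{g}_t = 0$. With probability $\gamma$, \emph{explore} by drawing $l$ uniformly from $[m]$ and proceeding as follows.
\begin{itemize}
  \item If $l = 1$, draw $(\rnd{a}, \rnd{k})$ uniformly from $[K] \times [s]$ and observe arm $(\rnd{a}, J_1(\rnd{k}))$. Set $\hat{g}_t(h) = (m s K / \gamma) \I{x_1 = \rnd{a}} \beta_1(\rnd{k}) \, \rnd{r}_t$.
  \item If $l \geq 2$, draw $\rnd{h}$ from $p$ and $\rnd{k}$ uniformly from $[2 s]$, and observe the arm that defines entry $\rnd{k}$ of $y_l(\rnd{h})$. Set $\hat{g}_t(h) = (2 m s / \gamma) \, \kappa_l(h, \rnd{h}) \ip{z_l(h)}{e_{\rnd{k}}} \, \rnd{r}_t$.
\end{itemize}
The agent plays the arm of a claim drawn from $p$. The exception is an exploration step in the bandit problem, where it plays the observed arm.

Each $\hat{g}_t$ is a function of $(x_1, \beta_1)$ or of a single link. So $p$ is a Markov chain in $\beta_1, \dots, \beta_{m - 1}$, and the forward-backward recursion computes its marginals and samples from it in $O(m K |\cB|^2)$ operations. Each call to $\peel$ is polynomial in $|\cB|$ and $s$. This gives the claimed running time.

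\paragraph{Range and second moment.} If $l = 1$, then $|\hat{g}_t| \leq m s K B / \gamma \leq Q \leq 1 / \eta$. If $l \geq 2$, then $|\hat{g}_t| \leq (2 m s / \gamma) (4 s C / \tau) B = 1 / \eta$ by Lemma~\ref{lem:peel}(b). So \eqref{eq:hedge} applies. By $\|z_l(h)\|_2^2 \leq 2 B^2$ and Lemma~\ref{lem:peel}(c), summed over the $K$ values of $x_l$,
\begin{align*}
  \E_t \ip{p}{\hat{g}_t^2} \leq
  \frac{m s K B^2}{\gamma} + (m - 1) \cdot \frac{2 m s}{\gamma} \cdot 2 B^2 \cdot 2 s C K \leq 8 C Q\,.
\end{align*}

\paragraph{Average score.} The mean of the estimate is
\begin{align*}
  g_t(h) = \E_t \hat{g}_t(h) =
  R_t(x_1, J_1) \beta_1 + \sum_{l = 2}^m \sum_{h'} p(h') \kappa_l(h, h') \ip{z_l(h)}{y_l(h')}\,.
\end{align*}
For each $l$ and $a$, apply Lemma~\ref{lem:peel}(a), where $y(f)$ is the mean of $y_l(h')$ under $p$ given that the $l$-th link of $h'$ is $f$. Let $\bar{r}_t$ be the mean reward of an arm drawn from $p$. By \eqref{eq:telescope},
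\begin{align*}
  \ip{p}{g_t} \leq \bar{r}_t + m (2 B \tau K + 2 / n) = \bar{r}_t + 16 \eta C Q + 2 m / n\,.
\end{align*}

\paragraph{Score of the comparator.} Fix arm $x$ and round the minimizers in \eqref{eq:tensor residual} toward zero, to get a claim $h$. Let $\zeta_t$ be the $t$-th term of \eqref{eq:tensor residual} for the rounded vectors. Rounding changes each vector by at most $d / n$ in $\ell_1$ norm, so $\sum_t \zeta_t \leq \zeta(x) + d$.

Suppose that $\kappa_l(h, h') \neq 0$, so that $x'_l = x_l$. Then both $R_t(x'_{1 : l}, J_l) \beta_l$ and $R_t(x'_{1 : l - 1}, J_{l - 1}) \beta_{l - 1}$ are within $\zeta_t$ of $R_t(x'_{1 : l - 1}, x_{l : m})$. Hence $|\ip{z_l(h)}{y_l(h')}| \leq 2 \zeta_t$. Moreover, $R_t(x_1, J_1) \beta_1 \geq R_t(x) - \zeta_t$. By Lemma~\ref{lem:peel}(b),
\begin{align*}
  g_t(h) \geq R_t(x) - \zeta_t - (m - 1) \cdot 2 \sqrt{s C} \cdot 2 \zeta_t \geq R_t(x) - 4 m \sqrt{s C} \, \zeta_t\,.
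\end{align*}

\paragraph{Regret.} Take expectations in \eqref{eq:hedge} with $q$ concentrated on $h$, and substitute the last three bounds:
\begin{align*}
  \sum_{t = 1}^n (R_t(x) - \E \bar{r}_t)
  & \leq \frac{m d C}{2 \eta} + 24 \eta C Q n + 2 m + 4 m \sqrt{s C} \, (\zeta(x) + d) \\
  & \leq 26 \, C \sqrt{W n / \gamma} + 4 m \sqrt{s C} \, \zeta(x)\,.
\end{align*}
In the last step, the first two terms sum to $24.5 \, C \sqrt{m d Q n}$, and we use $\sqrt{m d Q n} \geq m d Q \geq 4 m d s^2$ to absorb $2 m$ and $4 m d \sqrt{s C}$. For $\gamma = 1$, this is the decoupled bound. In the bandit problem, exploration adds at most $\gamma n$ to the regret, and $\gamma n = \sqrt{W n / \gamma} = W^{1/3} n^{2/3}$. \qed

\end{document}
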